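# A Short Proof of Asymptotic Normality of the Debiased Inverse-Variance Weighted Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang is consistent and asymptotically normal under many weak instruments, with or without screening, and with known or estimated standard errors. We give one short argument for all of these cases. After conditioning on the selected instruments, an explicit characteristic function gives the normal limit. A single Cauchy–Schwarz inequality then removes the errors in the estimated variances, whatever their dependence on the estimated coefficients. When the variances are known, the argument also shows that the condition excluding a dominant instrument is unnecessary. The phase transition of the ordinary IVW estimator follows as a corollary.

## 1. Introduction

### 1.1. Motivation: Screening and Estimated Standard Errors in MR

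Two-sample summary-data Mendelian randomization (MR) estimates the effect $\beta_0$ of an exposure on an outcome, using $p$ single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). For SNP $j$, one study reports its association $\hat\gamma_j$ with the exposure and a standard error (SE) $\hat\sigma_{Xj}$. A second study reports $\hat\Gamma_j$ and $\hat\sigma_{Yj}$ for the outcome. A third may supply further exposure statistics $\hat\gamma_j^*$ and $\hat\sigma^*_{Xj}$, which are used to retain the IVs in
$$S_\lambda=\{j:|\hat\gamma_j^*|>\lambda\hat\sigma^*_{Xj}\},\qquad \lambda\ge0 .$$
For $\lambda=0$ all IVs are retained and no third study is needed. The inverse-variance weighted (IVW) estimator [1] and its debiased version [9] are
$$\hat\beta_{\lambda,\rm IVW}=\frac{\sum_{j\in S_\lambda}\hat\Gamma_j\hat\gamma_j\hat\sigma_{Yj}^{-2}}{\sum_{j\in S_\lambda}\hat\gamma_j^2\hat\sigma_{Yj}^{-2}},\qquad
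\hat\beta_{\lambda,\rm dIVW}=\frac{\sum_{j\in S_\lambda}\hat\Gamma_j\hat\gamma_j\hat\sigma_{Yj}^{-2}}{\sum_{j\in S_\lambda}(\hat\gamma_j^2-\hat\sigma_{Xj}^2)\hat\sigma_{Yj}^{-2}} .$$

The main result of Ye, Shao and Kang [9, Theorem 4.1] is that $\hat\beta_{\lambda,\rm dIVW}$ is asymptotically normal around $\beta_0$ even when the IVs are weak on average. Most of the difficulty comes from the SEs. They are computed from the same individuals as the coefficients, so the summands above are dependent, and so are the selection events.

### 1.2. Prior Work and Our Contributions

The proof in [9] treats four cases, according to whether there is screening and whether the variances are known, and it occupies Lemmas 3–7 of the supplement to that paper. For known variances it checks Lindeberg's condition. For estimated variances it expands each SE and its reciprocal, and then computes means, variances and covariances of the resulting terms.

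Later papers mainly modify the estimator or the setting. Xu et al. [8] penalize the denominator. Su et al. [5] correct the remaining bias, assuming known variances and deducing normality from [9]. Wu, Kang and Ye [7] allow several exposures, with known variances and a Lindeberg condition. Tse [6] keeps the number of IVs fixed. We know of no other proof of the full theorem, with both screening and estimated SEs.

Our proof differs from that of [9] in three ways.

1. **The SEs are not expanded inside the estimator.** Their relative errors have a sum of squares tending to zero, so one Cauchy–Schwarz inequality disposes of them. No covariance between a coefficient and an SE is computed.
2. **Screening is separated from the central limit theorem.** It enters through one law of large numbers, which serves both numerator and denominator and allows an estimated threshold.
3. **No Lindeberg condition is checked.** The logarithm of each summand's characteristic function is quadratic up to a uniformly small relative error, however strong the IV is.

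Several ingredients are borrowed. From [9] we take the representation of the error as a ratio, the bound on the variance due to screening, the use of Markov's inequality for the displaced threshold, and the observation that total IV strength is at most of the order of the sample size. We prove each in the form needed. Conditioning on the selected set is used for rerandomized IVW estimators in [3] and [2]. The characteristic function of a Gaussian quadratic polynomial is classical [4]. For the profile likelihood estimator, Zhao et al. [10] showed that a Lyapunov condition can be dropped when the average IV strength diverges.

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Material that follows the references.

## 2. Notation, Setup, and Assumptions

We work in the setting of [9]. The exposure and the outcome satisfy
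$$X=\sum_{j=1}^p\gamma_jZ_j+\eta_XU+E_X,\qquad Y=\beta_0X+\eta_YU+E_Y .\tag{1}$$
Here $Z_1,\dots,Z_p,U,E_X,E_Y$ are mutually independent, the genotypes $Z_j$ are bounded, and $U,E_X,E_Y$ have finite fourth moments. The exposure, outcome and selection datasets are independent random samples of sizes $n_X,n_Y,n_{X^*}$. In taking limits, $\beta_0,\eta_X,\eta_Y$ and the laws of $U,E_X,E_Y$ are fixed. Everything else, including the nonrandom threshold $\lambda$, may vary.

**Assumption 1.** The sample sizes are of the same order and tend to infinity, and $p\to\infty$.

**Assumption 2.** The variables $\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2)$, $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma_{Yj}^2)$ and $\hat\gamma_j^*\sim N(\gamma_j,\sigma_{Xj}^{*2})$, $1\le j\le p$, are mutually independent. The ratios $\sigma_{Xj}^2/\sigma_{Yj}^2$ and $\sigma_{Xj}^2/\sigma_{Xj}^{*2}$ lie in a fixed compact subset of $(0,\infty)$.

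When the standard deviations (SDs) are unknown, the SEs come from marginal least squares. Consider a dataset of size $n$ with response $R\in\{X,Y\}$. Let $\rho_j={\rm Corr}(R,Z_j)$, and let ${\rm RSS}_j$ be the residual sum of squares from regressing $R$ on $Z_j$ and an intercept. As in the supplement to [9], the SE and SD are given by
$$\hat\sigma_j^2=\frac{{\rm RSS}_j}{(n-2)\sum_{i=1}^n(Z_{ij}-\bar Z_j)^2},\qquad
\sigma_j^2=\frac{(1-\rho_j^2){\rm Var}(R)}{n\,{\rm Var}(Z_j)} .\tag{2}$$

When (2) is used, and only then, boundedness of the genotypes is understood on the standardized scale: $|Z_j-EZ_j|\le C\,{\rm Var}(Z_j)^{1/2}$ with one constant $C$. This is the relevant scale, since rescaling $Z_j$ changes neither the estimators nor the conditions below. The convention is implicit in [9]. For genotype counts it is equivalent to bounded kurtosis, which the proof of Lemma 5 there uses in taking the relative mean squared error of the sample variance of every $Z_j$ to be $O(1/n)$. Some such convention is unavoidable, because at allele frequency $n^{-2}$ the SE is undefined with probability tending to one.

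Assumption 2 is an idealized model for regression coefficients. We use it only for the coefficients, and we use (2) only for the SEs. Within a dataset, the joint law of the two may be arbitrary.

Finally, define
$$q_{\lambda,j}=P(|\hat\gamma_j^*|>\lambda\sigma^*_{Xj}),\qquad p_\lambda=\sum_{j=1}^pq_{\lambda,j},\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_{j=1}^p\frac{\gamma_j^2}{\sigma_{Xj}^2}\,q_{\lambda,j},$$
$$w_j=\frac{\gamma_j^2}{\sigma_{Yj}^2},\qquad v_j=\frac{\sigma_{Xj}^2}{\sigma_{Yj}^2},\qquad a_j=w_j+v_j+\beta_0^2v_j(w_j+2v_j),$$
and let $\hat w_j=\hat\gamma_j^2/\hat\sigma_{Yj}^2$ and $\hat v_j=\hat\sigma_{Xj}^2/\hat\sigma_{Yj}^2$.

## 3. Properties of the Estimators

### 3.1. The Debiased IVW Estimator

**Theorem 3.1.** *Let model (1) and Assumptions 1–2 hold, with*
$$\kappa_\lambda\sqrt{p_\lambda}/\max(1,\lambda^2)\to\infty .\tag{3}$$
*Suppose that one of the following holds.*

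*(a) The SEs equal the SDs.*

*(b) The SEs and SDs are given by (2), $p/n_X\to0$, and*
$$\max_j(\gamma_j^2\sigma_{Xj}^{-2}q_{\lambda,j})/(\kappa_\lambda p_\lambda+p_\lambda)\to0 .\tag{4}$$

*Then $\hat\beta_{\lambda,\rm dIVW}\xrightarrow{P}\beta_0$ and*
$$V_{\lambda,\rm dIVW}^{-1/2}(\hat\beta_{\lambda,\rm dIVW}-\beta_0)\xrightarrow{D}N(0,1),\qquad
V_{\lambda,\rm dIVW}=\frac{\sum_{j=1}^pa_jq_{\lambda,j}}{(\sum_{j=1}^pw_jq_{\lambda,j})^2}.$$

This is Theorem 4.1 of [9], except that (4) is assumed there in case (a) as well. With known SDs, a few IVs may therefore carry most of the strength. In case (b), we use (4) only to show that no single SNP explains nearly all the variance of the exposure.

The variance estimator proposed in [9] is covered by the same argument.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, $\hat V_{\lambda,\rm dIVW}/V_{\lambda,\rm dIVW}\xrightarrow{P}1$, where*
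$$\hat V_{\lambda,\rm dIVW}=\frac{\sum_{j\in S_\lambda}\{\hat w_j+\hat\beta_{\lambda,\rm dIVW}^2\hat v_j(\hat w_j+\hat v_j)\}}{\{\sum_{j\in S_\lambda}(\hat w_j-\hat v_j)\}^2}.$$

### 3.2. The IVW Estimator

**Corollary 3.3.** *Let model (1) and Assumptions 1–2 hold, let the SEs equal the SDs, and suppose that $(\kappa_\lambda+1)\sqrt{p_\lambda}/\max(1,\lambda^2)\to\infty$. Then*
$$\hat\beta_{\lambda,\rm IVW}-\beta_0\frac{\sum_jw_jq_{\lambda,j}}{\sum_j(w_j+v_j)q_{\lambda,j}}\xrightarrow{P}0 .\tag{5}$$
*If also $\beta_0=0$ or $\kappa_\lambda/p_\lambda\to\infty$, then $\hat\beta_{\lambda,\rm IVW}$ is consistent and $V_{\lambda,\rm IVW}^{-1/2}(\hat\beta_{\lambda,\rm IVW}-\beta_0)\xrightarrow{D}N(0,1)$, where*
$$V_{\lambda,\rm IVW}=\frac{\sum_j\{a_j+\beta_0^2v_j^2(1-q_{\lambda,j})\}q_{\lambda,j}}{\{\sum_j(w_j+v_j)q_{\lambda,j}\}^2}.$$

This contains all five regimes of [9, Theorem 3.1]. For $\lambda>1$, each regime assumes a growth condition at least as strong as ours. For $\lambda\le1$, ours is automatic because $p_\lambda\ge\Phi(-1)p$, where $\Phi$ is the standard normal distribution function. The fraction in (5) tends to $1$ if $\kappa_\lambda\to\infty$ and to $0$ if $\kappa_\lambda\to0$.

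## 4. Summary and Discussion

The limit theorem for the dIVW estimator rests on three separate facts: the relative errors of the SEs are small in aggregate, weighted counts of selected IVs concentrate, and the numerator with known SDs is nearly normal given the selected set. This also explains the condition $p/n_X\to0$, since the sum of the squared relative errors is $O_P(p/n_X)$.

The SEs enter the proof only through the two bounds in (S4). Under Assumptions 1–2 and condition (3), the conclusion thus holds for any SEs, computed within their own datasets, that satisfy those bounds. We have not addressed pleiotropy or data-driven choices of $\lambda$.

---

# Supplementary Material: Proofs

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $j$, $p$, $\lambda$ or the sample sizes. Write $S=S_\lambda$, $q_j=q_{\lambda,j}$ and $\sum_S=\sum_{j\in S}$, and put
$$L=\max(1,\lambda^2),\qquad W=\sum_jw_jq_j,\qquad A=\sum_ja_jq_j,\qquad M=\sum_ja_j .$$
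Thus $W\le A\le M$ and $V_{\lambda,\rm dIVW}=A/W^2$. Let $T_j=\hat\gamma_j^*/\sigma_{Xj}^*\sim N(\mu_j,1)$, where $\mu_j=\gamma_j/\sigma^*_{Xj}$. By Assumption 2,
$$v_j\asymp1,\qquad a_j\asymp1+w_j\asymp1+\gamma_j^2/\sigma_{Xj}^2\asymp1+\mu_j^2,\qquad W\asymp\kappa_\lambda p_\lambda,\qquad A\asymp W+p_\lambda .$$
Let $r_j$ be the largest value of $|\hat\sigma_j^2/\sigma_j^2-1|$ over the datasets in use.

## S1. Proof of Theorem 3.1

We begin with the sizes of $A$ and $W$. On the event $\{|T_j|\le\lambda\}$ we have $|\mu_j|\le\lambda+|T_j-\mu_j|$. Hence $\mu_j^4(1-q_j)\le E(\lambda+|T_j-\mu_j|)^4$, which gives
$$a_j^2(1-q_j)\le CL^2 .\tag{S1}$$
If $p_\lambda<1/2$, then every $q_j<1/2$, so $a_j\le CL$ and $A\le CLp_\lambda\le CL\sqrt{p_\lambda}$. Therefore
$$A/(L\sqrt{p_\lambda})\to\infty\quad\text{implies}\quad p_\lambda\ge1/2\ \text{ eventually}.\tag{S2}$$
Condition (3) says that $W/(L\sqrt{p_\lambda})\to\infty$. With (S2), it yields
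$$L=o(W),\qquad A\to\infty,\qquad A/W^2\le C(1/W+p_\lambda/W^2)\to0 .\tag{S3}$$

Put $g_j=\gamma_j/\sigma_{Yj}$ and introduce the independent errors
$$x_j=(\hat\gamma_j-\gamma_j)/\sigma_{Yj}\sim N(0,v_j),\qquad y_j=(\hat\Gamma_j-\beta_0\gamma_j)/\sigma_{Yj}\sim N(0,1).$$
Define
$$\xi_j=\frac{\hat\Gamma_j\hat\gamma_j-\beta_0(\hat\gamma_j^2-\sigma_{Xj}^2)}{\sigma_{Yj}^2}=(g_j+x_j)(y_j-\beta_0x_j)+\beta_0v_j,$$
$$\zeta_j=\frac{\hat\gamma_j^2-\gamma_j^2-\sigma_{Xj}^2}{\sigma_{Yj}^2}=2g_jx_j+x_j^2-v_j .$$
The variables $x_j$, $y_j$, $x_jy_j$ and $x_j^2-v_j$ are centered and uncorrelated. So $E\xi_j=E\zeta_j=0$, $E\xi_j^2=a_j$ and $E\zeta_j^2\le Ca_j$. The pairs $(\xi_j,\zeta_j)$ are mutually independent and jointly independent of $S$.

We use three lemmas, which are proved after the main argument.

**Lemma 1.** *Under the conditions of Theorem 3.1,*
$$\sum_jr_j^2=o_P(1),\qquad \sum_ja_jr_j^4=O_P(1/M).\tag{S4}$$

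**Lemma 2.** *Suppose Assumption 2 and (S4) hold. Let $c_j\in[0,a_j]$ be nonrandom and put $m=\sum_jc_jq_j$. If $m/(L\sqrt{p_\lambda})\to\infty$, then $m^{-1}\sum_Sc_j\xrightarrow{P}1$.*

**Lemma 3.** *Suppose Assumption 2 holds, $A\to\infty$ and $A^{-1}\sum_Sa_j\xrightarrow{P}1$. Then $A^{-1/2}\sum_S\xi_j\xrightarrow{D}N(0,1)$.*

Lemmas 1 and 2, with $c_j=w_j$ and then $c_j=a_j$, give
$$\sum_Sw_j=W\{1+o_P(1)\},\qquad \sum_Sa_j=A\{1+o_P(1)\}.\tag{S5}$$
Markov's inequality conditional on $S$ then gives
$$\sum_S(\xi_j^2+\zeta_j^2+1)=O_P(A),\qquad \Big(\sum_S\zeta_j\Big)^2=O_P(A),\tag{S6}$$
because both conditional expectations are at most $C\sum_Sa_j$.

With $b_j=\sigma_{Yj}^2/\hat\sigma_{Yj}^2-1$ and $d_j=(\hat\sigma_{Xj}^2-\sigma_{Xj}^2)/\hat\sigma_{Yj}^2$, we have the exact identity
$$\hat\beta_{\lambda,\rm dIVW}-\beta_0=\frac{\sum_S\xi_j+\sum_S(b_j\xi_j+\beta_0d_j)}{\sum_S(1+b_j)w_j+\sum_S\zeta_j+\sum_S(b_j\zeta_j-d_j)} .\tag{S7}$$
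By (S4), $\max_jr_j=o_P(1)$. So with probability tending to one, $|b_j|+|d_j|\le Cr_j$ for all $j$. The last sum in the numerator and the last sum in the denominator are then bounded in absolute value by a constant times
$$\sum_Sr_j(|\xi_j|+|\zeta_j|+1)\le\Big(\sum_jr_j^2\Big)^{1/2}\Big\{3\sum_S(\xi_j^2+\zeta_j^2+1)\Big\}^{1/2}=o_P(\sqrt A).$$
Since $\sqrt A=o(W)$ and $\max_j|b_j|=o_P(1)$, (S5)–(S7) give
$$\hat\beta_{\lambda,\rm dIVW}-\beta_0=\frac{\sum_S\xi_j+o_P(\sqrt A)}{W\{1+o_P(1)\}} .$$
Lemma 3 and Slutsky's theorem give the normal limit, and $A/W^2\to0$ gives consistency. ∎

**Proof of Lemma 1.** In case (a), $r_j=0$. Consider case (b).

We first bound $M$. By (S1), $a_j\le a_jq_j+CL$, so (4) and (S3) give $\max_ja_j=o(A)=o(M)$. In the exposure dataset, (2) shows that $\tau_j=\gamma_j^2/\sigma_{Xj}^2$ satisfies $\tau_j=\rho_j^2(n_X+\tau_j)$. Independence of the genotypes gives $\sum_j\rho_j^2\le1$. Thus
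$$M\le C\Big(p+\sum_j\tau_j\Big)\le C\Big(p+n_X+\max_j\tau_j\Big)\le Cn_X+o(M).$$
It follows that $M=O(n_X)$ and $\max_ja_j=o(n_X)$.

Now fix any of the datasets, with size $n$ and response $R$. Its population slope $\theta_j$ is $\gamma_j$ or $\beta_0\gamma_j$. By (2), $\rho_j^2\le\theta_j^2/(n\sigma_j^2)\le Ca_j/n$, which tends to zero uniformly in $j$. Standardize $R$ and $Z_j$ to mean zero and variance one, which leaves $\hat\sigma_j/\sigma_j$ unchanged. Let $s_{RR},s_{jj},s_{Rj}$ be their sample variances and covariance, with divisor $n$. Then
$$\frac{\hat\sigma_j^2}{\sigma_j^2}=\frac n{n-2}\cdot\frac{s_{RR}s_{jj}-s_{Rj}^2}{(1-\rho_j^2)s_{jj}^2}.\tag{S8}$$

Independent centered variables $H_k$ satisfy
$$E\Big(\sum_k H_k\Big)^4\le3\Big(\sum_k EH_k^2\Big)^2+\sum_k EH_k^4 .$$
By (1), $R$ is a sum of independent terms of uniformly bounded kurtosis, so $ER^4\le C$. As $|Z_j|\le C$, the same inequality bounds the fourth central moments of the sample means of $R$, $Z_j$, $Z_j^2$ and $RZ_j$ by $C/n^2$. Set
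$$D_0=|s_{RR}-1|+1/n,\qquad D_j=|s_{jj}-1|+|s_{Rj}-\rho_j|\quad(1\le j\le p).$$
Chebyshev's inequality gives $D_0=O_P(n^{-1/2})$. The moment bounds and $|\bar Z_j|\le C$ give $ED_j^4\le C/n^2$ for $j\ge1$. In particular, $\max_{j\ge1}D_j^4=O_P(p/n^2)=o_P(1)$.

The second fraction in (S8) equals one at $(s_{RR},s_{jj},s_{Rj})=(1,1,\rho_j)$ and is Lipschitz near that point, uniformly in $j$. So with probability tending to one, $|\hat\sigma_j^2/\sigma_j^2-1|\le C(D_0+D_j)$ for all $j$. Summing over $j$ and over the datasets,
$$\sum_jr_j^2=O_P(p/n_X)=o_P(1),\qquad\sum_ja_jr_j^4=O_P(M/n_X^2)=O_P(1/M).\qquad∎$$

**Proof of Lemma 2.** There is nothing to prove if $\lambda=0$. Since $m\le A$, (S2) gives $L=o(m)$. The indicators $I_j=1\{|T_j|>\lambda\}$ are independent, and $\sum_jc_jI_j$ has mean $m$. By (S1), its variance is
$$\sum_jc_j^2q_j(1-q_j)\le CL^2p_\lambda=o(m^2).$$
It therefore suffices to show that $\sum_jc_j|1\{j\in S\}-I_j|=o_P(m)$.

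Membership in $S$ compares $|T_j|$ with $\lambda\hat\sigma^*_{Xj}/\sigma^*_{Xj}$, which is within $\lambda r_j$ of $\lambda$. Hence, for every $\delta>0$,
$$|1\{j\in S\}-I_j|\le1\big\{\big||T_j|-\lambda\big|\le\delta\big\}+(\lambda r_j/\delta)^4 .\tag{S9}$$

To bound the first term, note that $\Phi^{1/4}$ is Lipschitz. Indeed, with $\phi=\Phi'$, the ratio $\phi/\Phi^{3/4}$ is bounded because $\Phi(u)\ge1/2$ for $u\ge0$ and $\Phi(u)\ge\phi(u-1)$ for $u\le0$. Consequently
$$\Phi(u+\delta)-\Phi(u-\delta)\le C\delta\{\Phi(u)^{1/4}+\delta\}^3\qquad\text{for all }u .$$
Apply this at $u=\pm\mu_j-\lambda$. Since $q_j=\Phi(\mu_j-\lambda)+\Phi(-\mu_j-\lambda)$,
$$P\big(\big||T_j|-\lambda\big|\le\delta\big)\le C(\delta q_j^{3/4}+\delta^4).$$
Hölder's inequality gives $\sum_jc_jq_j^{3/4}\le M^{1/4}m^{3/4}$. By (S9), Markov's inequality and (S4),
$$\sum_jc_j|1\{j\in S\}-I_j|=O_P\Big(\delta M^{1/4}m^{3/4}+\delta^4M+\frac{L^2}{\delta^4M}\Big).$$
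For $\delta^4=L/M$, this is $O_P(L^{1/4}m^{3/4}+L)=o_P(m)$. ∎

**Proof of Lemma 3.** Integrating out $y_j$ gives
$$Ee^{it\xi_j}=E\exp\{it\beta_0v_j-it\beta_0x_j(g_j+x_j)-t^2(g_j+x_j)^2/2\}.$$
For complex $\alpha,z$ with ${\rm Re}\,z\ge0$, the Gaussian integral is
$$Ee^{\alpha x_j-zx_j^2/2}=(1+v_jz)^{-1/2}\exp\Big\{\frac{v_j\alpha^2}{2(1+v_jz)}\Big\}.$$
Take $\alpha=-g_j(t^2+i\beta_0t)$ and $z=t^2+2i\beta_0t$, and write $\Delta_j=1+v_jz$. Then $v_j\alpha^2=w_jt^2(\Delta_j-1-\beta_0^2v_j)$, so
$$Ee^{it\xi_j}=\exp\Big\{it\beta_0v_j-\frac12\log\Delta_j-\frac{w_j(1+\beta_0^2v_j)t^2}{2\Delta_j}\Big\}.$$
The quantity $\Delta_j$ does not involve $w_j$, and ${\rm Re}\,\Delta_j\ge1$. Uniformly in $j$ and $|t|\le1$, we have $\Delta_j^{-1}=1+O(|t|)$ and
$$\log\Delta_j=2it\beta_0v_j+(v_j+2\beta_0^2v_j^2)t^2+O(|t|^3).$$
Hence $Ee^{it\xi_j}=\exp\{-a_jt^2/2+O(a_j|t|^3)\}$. For fixed $t$, independence now gives
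$$E\Big\{\exp\Big(itA^{-1/2}\sum_S\xi_j\Big)\Bigm|S\Big\}=\exp\Big[\Big\{-\frac{t^2}2+O(A^{-1/2})\Big\}\frac{\sum_Sa_j}{A}\Big]\xrightarrow{P}e^{-t^2/2}.$$
The left side has modulus at most one, so its expectation has the same limit. Lévy's continuity theorem finishes the proof. ∎

## S2. Proof of Corollary 3.2

The denominator of $\hat V_{\lambda,\rm dIVW}$ is the square of the denominator in (S7), so it equals $W^2\{1+o_P(1)\}$. Put $u_j=w_j+v_j+\zeta_j\ge0$. Uniformly in $j$, we have $\hat w_j=\{1+o_P(1)\}u_j$ and $\hat v_j=v_j+o_P(1)$. By consistency of $\hat\beta_{\lambda,\rm dIVW}$, the numerator equals
$$\sum_Sa_j+\sum_S(1+\beta_0^2v_j)\zeta_j+o_P(1)\sum_S(u_j+1).$$
The second sum is $O_P(\sqrt A)$ by the argument for (S6), and the third sum is $O_P(A)$. By (S5), the numerator is $A\{1+o_P(1)\}$. ∎

## S3. Proof of Corollary 3.3

Here $r_j=0$ and $A/(L\sqrt{p_\lambda})\to\infty$. By (S2), $p_\lambda\ge1/2$ eventually, and so $A\to\infty$. Let $B=\sum_jv_jq_j$, so that $B\asymp p_\lambda$ and $W+B\asymp A$.

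Lemma 2 applies with $c_j=a_j$ and with $c_j=w_j+v_j$. Hence (S6) and the conclusion of Lemma 3 hold. The selection events are independent, so $\sum_Sv_j=B+O_P(\sqrt{p_\lambda})$. Therefore
$$\hat\beta_{\lambda,\rm IVW}-\beta_0=\frac{\sum_S(\xi_j-\beta_0v_j)}{\sum_S(w_j+v_j+\zeta_j)}=\frac{\sum_S\xi_j-\beta_0\{B+O_P(\sqrt{p_\lambda})\}}{(W+B)\{1+o_P(1)\}} .$$
The right side equals $-\beta_0B/(W+B)+o_P(1)$, which proves (5).

If $\beta_0=0$ or $\kappa_\lambda/p_\lambda\to\infty$, then $\beta_0p_\lambda=o(\sqrt A)$. The numerator is then $\sum_S\xi_j+o_P(\sqrt A)$, and $V_{\lambda,\rm IVW}=\{1+o(1)\}A/(W+B)^2\to0$. Lemma 3 gives asymptotic normality, and consistency follows. ∎
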